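# Fair Agreement Maximization in General Graphs: A 0.69-Approximation for Fixed Color Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Correlation Clustering in weighted general graphs with colored vertices. The goal is to maximize the weight of agreements, and every cluster must contain the colors in the same ratios as the input. Let $k$ be the number of colors and $h$ the greatest common divisor of the sizes of the color classes. Schwartz and Zats [APPROX'22] gave a bicriteria approximation of roughly $0.591(1-1/h)$, and a true $0.609$-approximation for two colors with ratio $1:1$. We give randomized algorithms with the following guarantees: (1) a true $(0.69-\frac1{2h})$-approximation in time $n^{O(k)}$; (2) a true $0.69$-approximation in polynomial time for any fixed number of colors with fixed ratios; and (3) for any number of colors, a bicriteria $(0.69-\frac1{2h})$-approximation with additive fairness violation $\varepsilon n$ in time $n^{O(1/\varepsilon)}$. The main ingredient is a rounding of a semidefinite relaxation into four clusters that is fair in expectation. It places the vertices on a circle and cuts the circle at points that depend linearly on each vertex's marginals.

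**Keywords and phrases** Fair clustering, correlation clustering, Lasserre hierarchy, randomized rounding

## 1 Introduction

An instance of `Correlation-Clustering` [6] is an $n$-vertex graph $G=(V,E^+\cup E^-)$ with non-negative edge weights $w$. A clustering is a partition of $V$. It agrees with an edge of $E^+$ if the endpoints share a cluster, and with an edge of $E^-$ if they do not. Its value is the total weight of the edges it agrees with, and `Max-Agreement` asks for a clustering of maximum value.

We impose the fairness requirement that originates in the work of Chierichetti, Kumar, Lattanzi and Vassilvitskii [9]. The vertices are divided into color classes $V_1,\dots,V_k$ with $|V_i|=hp_i$, where the positive integers $p_1,\dots,p_k$ have no common divisor. A clustering is *fair* if every cluster contains the colors in the ratios $p_1:\dots:p_k$. Note that $h=n/\sum_i p_i$ is the largest possible number of clusters. The restriction of `Max-Agreement` to fair clusterings is `Fair-Max-Agreement`, and we denote its optimum by $OPT$.

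An algorithm is a *bicriteria $(\alpha,\varepsilon)$-approximation* if its output has value at least $\alpha\cdot OPT$, and every cluster $C$ has an integer $t\in\{1,\dots,h\}$ with $\big||C\cap V_i|-tp_i\big|\le\varepsilon n$ for all $i$. A *true* approximation outputs a fair clustering. For randomized algorithms, the bound on the value is in expectation.

Schwartz and Zats [17] showed that minimizing disagreements under fairness has no finite approximation in general graphs unless $P=NP$. For `Fair-Max-Agreement` they gave a bicriteria $((0.591-\varepsilon)(1-1/h),\varepsilon)$-approximation in time $n^{\mathrm{poly}(\log(k)/\varepsilon)}$, and a true $0.609$-approximation for two colors with ratio $1:1$. For other ratios, their true approximation is $\frac12(1-1/h)$. They regard $h\to\infty$ as the typical regime. We are not aware of a later improvement of these bounds.

### 1.1 Our Results and Techniques

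Our main result improves the approximation ratio and removes the violation of fairness.

▶ **Theorem 1.** *`Fair-Max-Agreement` with $k$ colors and arbitrary ratios admits a randomized true $(0.69-\frac1{2h})$-approximation running in time $n^{O(k)}$.*

This ratio exceeds $0.591(1-1/h)$ for every $h$. When the ratios are fixed, the dependence on $h$ disappears. In particular, $0.609$ improves to $0.69$ for two colors with ratio $1:1$.

▶ **Theorem 2.** *For every fixed $k$ and fixed $p_1,\dots,p_k$, `Fair-Max-Agreement` admits a randomized polynomial time true $0.69$-approximation.*

With the violation allowed in [17], the exponent of the running time no longer depends on $k$.

▶ **Theorem 3.** *For every $0<\varepsilon<1$, `Fair-Max-Agreement` with any number of colors and arbitrary ratios admits a randomized bicriteria $(0.69-\frac1{2h},\varepsilon)$-approximation running in time $n^{O(1/\varepsilon)}$.*

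The absolute constants in the exponents are very large. We do not obtain a polynomial time true approximation with this ratio when $k$ is unbounded.

The algorithms of [17] reduce to the problem with two clusters. That reduction turns a ratio $\alpha$ into at most $2\alpha/(2+\alpha)\le 2/3$, so it cannot reach $0.69$. We work instead with a Lasserre relaxation over many labels. After conditioning, each vertex $u$ has a distribution $\mu_u$ over the labels, and vertices of the same color are nearly uncorrelated on average. The average of $\mu_u$ over a color class is the same for all colors. A rounding is therefore nearly fair if, once its global choices are fixed, the probability that $u$ joins a given cluster is an affine function of $\mu_u$.

We give each vertex a random angle and cut the circle into four arcs. Each label proposes its own cut points, and $u$ uses their average under $\mu_u$. The resulting probabilities are linear in $\mu_u$, and the probability of separating an edge can be written in terms of an explicit function of one variable. We mix this *moving arcs* rounding with two simpler roundings. The analysis is edge by edge, and the numerical inequalities it needs can be checked with a calculator.

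### 1.2 Related Work

Without fairness, Charikar, Guruswami and Wirth [8] and Swamy [18] obtained ratios of $0.7664$ and $0.7666$. García-Soriano and Miyauchi [10] recently improved these to $0.7818$, and showed that beating $0.802$ is Unique Games hard. Their hardness carries over to our problem, since fairness is vacuous when $k=1$. Fair disagreement minimization in complete graphs is studied in [2, 3, 4].

Several of our tools come from earlier work:

- Reducing correlation by conditioning is due to Barak, Raghavendra and Steurer [7] and to Raghavendra and Tan [16].
- Roundings that preserve marginals, or scale them linearly, appear in [16, 5, 1] for two parts. Katzelnick, Pillai, Schwartz and Singh [13] give one for three parts.
- Makarychev, Pittu and Vakilian [14] satisfy several cardinality constraints for `Max-Cut` exactly, by conditioning within each class and then applying a random correction. We follow this outline.
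- Rounding by random angles and fixed equal arcs is due to Goemans and Williamson [12], and was extended by Newman [15].
- Our damping of correlations is a form of Zwick's outward rotation [19].

The new components are the moving arcs, their analysis, and the mixture in which they are used.

### 1.3 Preliminaries

We write $E=E^+\cup E^-$, $z_+=\max\{z,0\}$ and $[r]=\{1,\dots,r\}$. Norms are Euclidean. As is customary, we treat SDP solutions and real random variables as exact.

A *fairlet* is a set with exactly $p_i$ vertices of each color $i$. Every fair cluster is a disjoint union of fairlets. If $h=1$ the only fair clustering is $\{V\}$, so we assume $h\ge2$. The clustering $\{V\}$ has value $w(E^+)$, and a random partition into fairlets separates each edge with probability at least $1-1/h$. Hence $w(E)\le 3\,OPT$.

Two functions on $[-1,1]$ appear throughout:
$$K(z)=\frac{\arccos^2(-z)}{\pi^2}=\Big(\frac12+\frac{\arcsin z}{\pi}\Big)^2,\qquad S(z)=\frac13+\frac34\big(K(z)-K(-z/2)\big).$$
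With $\vartheta=\arccos(-z)$ we have $K'(z)=2\vartheta/(\pi^2\sin\vartheta)$. Thus $K$ is increasing and convex, and $K'\ge2/\pi^2$. The Taylor coefficients of $S$ are non-negative, so $S$ is increasing and convex on $[0,1]$.

Let $(g_1,g_2)$ and $(g_1',g_2')$ be independent pairs of standard Gaussians, where each pair has correlation $\rho\in(-1,1)$. Let $\theta_1$ and $\theta_2$ be the polar angles of the points $(g_1,g_1')$ and $(g_2,g_2')$. Each angle is uniform, and their joint law is invariant under rotation. We use two known facts.

▶ **Lemma 4.**
1. *([12, Lemma 8]; see also [15, Lemma 1].) For $0\le\gamma<2\pi$,*
$$\Pr[(\theta_2-\theta_1)\bmod 2\pi<\gamma]=\frac{\gamma}{2\pi}-\frac\pi4\,\frac{d}{d\gamma}K(\rho\cos\gamma).$$
2. *(Gebelein's inequality [11].) For bounded measurable $f_1,f_2$,*
$$|\mathrm{Cov}(f_1(\theta_1),f_2(\theta_2))|\le|\rho|\sqrt{\mathrm{Var}f_1(\theta_1)\,\mathrm{Var}f_2(\theta_2)}.$$

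Write $H(\gamma)=K(\rho\cos\gamma)$. By the first part, the joint density of the angles is $\frac1{4\pi^2}-\frac18H''(\theta_1-\theta_2)$. Integrating over arcs $[\alpha,\beta)$ and $[\alpha',\beta')$ of lengths $2\pi m$ and $2\pi m'$ gives
$$\Pr[\theta_1\in[\alpha,\beta),\,\theta_2\in[\alpha',\beta')]=mm'+\frac{H(\alpha-\alpha')+H(\beta-\beta')-H(\beta-\alpha')-H(\alpha-\beta')}{8}.\tag{1}$$
In particular, if the circle is cut into three equal arcs, the two angles share an arc with probability $S(\rho)$.

## 2 Algorithms for Fair-Max-Agreement

All three theorems follow from one algorithm, which enforces fairness on a given set $I\subseteq[k]$ of colors. Call a clustering *$I$-fair* if every cluster $C$ has an integer $t\in[h]$ with $|C\cap V_i|=tp_i$ for all $i\in I$. Fix the constants
$$q=10^6,\qquad \eta=q^{-3},\qquad T=q^{21}.$$
A color $i\in I$ is *small* if $|V_i|\le T$, and *large* otherwise.

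### 2.1 The Relaxation

A constant number of clusters, none of them tiny, suffices up to a negligible loss. The proof appears in Appendix A.

▶ **Lemma 5.** *There is a fair clustering of value at least $OPT-5w(E)/q$ that has at most $q$ clusters, each consisting of at least $\eta h$ fairlets.*

We guess the number $r\le q$ of these clusters and their numbers of fairlets $h_1,\dots,h_r$. Let $\ell=|I|T$. For every set of at most $\ell+2$ vertices, the relaxation has a distribution of labels $X_u\in[r]$ on that set. These distributions agree on intersections. The objective is
$$\max\ \sum_{(u,v)\in E^+}w(u,v)\Pr[X_u=X_v]+\sum_{(u,v)\in E^-}w(u,v)\Pr[X_u\ne X_v].$$
For every $U\subseteq V$ with $|U|\le\ell$ and every $\lambda\in[r]^U$, we impose two constraints:

- For all $i\in I$ and $a\in[r]$, $\ \sum_{u\in V_i}\Pr[X_U=\lambda,X_u=a]=h_ap_i\Pr[X_U=\lambda]$.
- The matrix indexed by $\{\emptyset\}\cup(V\times[r])$ with entries $\Pr[X_U=\lambda,X_u=a,X_v=b]$ is positive semidefinite. Here the index $\emptyset$ adds no condition.

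This SDP has size $n^{O(|I|+1)}$. For the correct guess, the clustering of Lemma 5 is a feasible solution.

Next we choose a seed set $U$. It contains all vertices of the small colors. For each large color $i$, independently, we pick $T_i$ uniformly from $\{0,\dots,T-1\}$ and add $T_i$ independent uniform vertices of $V_i$. We sample $X_U$ from its distribution and condition on the outcome. In the conditioned solution, define
$$\mu_u(a)=\Pr[X_u=a],\qquad x_{uv}=\Pr[X_u=X_v],\qquad y_{uv}=\langle\mu_u,\mu_v\rangle .$$
The following lemma is the standard conditioning argument [7, 16, 14]. We include its proof in Appendix B.

▶ **Lemma 6.** *Conditioning preserves the objective value in expectation. Moreover:*
1. *$\sum_{u\in V_i}\mu_u(a)=h_ap_i$ for all $i\in I$ and $a\in[r]$.*
2. *The matrix $(x_{uv}-y_{uv})_{u,v\in V}$ is positive semidefinite.*
3. *If $u$ has a small color, then $\mu_u$ is a point mass.*
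4. *For a large color $i$, the average of $|x_{uv}-y_{uv}|$ over $u,v\in V_i$ has expectation at most $q^{-10}$.*

### 2.2 Rounding to More Than Two Clusters

Set $s_u=1-\|\mu_u\|^2$ and $N_u=0.1+0.9s_u$. Note that $N_u>s_u$. Define
$$\rho_{uv}=\frac{x_{uv}-y_{uv}}{\sqrt{N_uN_v}}\quad(u\ne v),\qquad \rho_{uu}=1.$$
Since $x_{uu}-y_{uu}=s_u$, this matrix is positive semidefinite. For $u\neq v$ we have $|\rho_{uv}|<1$ and $|\rho_{uv}|\le10|x_{uv}-y_{uv}|$. Sample two independent centered Gaussian vectors $g,g'\in\mathbb R^V$ with this covariance matrix, and let $\theta_u$ be the polar angle of $(g_u,g'_u)$.

Algorithm 1 produces clusters $C_j$ together with integer *targets* $t_j$ that sum to $h$. The target $t_j$ is the number of fairlets that $C_j$ should contain.

**Algorithm 1** Rounding. Apply one of the following three rules.

- **Moving arcs** (probability $0.44$). Choose an independent uniform $\omega_a\in[0,2\pi)$ for each label $a$. For $j=0,\dots,4$, let $B_j(a)$ be the unique point of $\omega_a+2\pi\mathbb Z$ in $[j\pi/2-\pi,\ j\pi/2+\pi)$. Set $B_j(u)=\sum_a\mu_u(a)B_j(a)$. Put $u$ in $C_j$, for $j\in\{0,1,2,3\}$, if $\theta_u\in[B_j(u),B_{j+1}(u))$ modulo $2\pi$. The target is $t_j=\sum_{a\in J_j}h_a$, where $J_j=\{a:B_{j+1}(a)\ne B_j(a)\}$.

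- **Fixed arcs** (probability $0.46$). Choose $t_1,t_2,t_3\in\{\lfloor h/3\rfloor,\lceil h/3\rceil\}$ with sum $h$. Cut the circle into arcs of lengths $2\pi t_j/h$, and put $u$ in the cluster whose arc contains $\theta_u$. Small colors are an exception: each such class $V_i$ is split, uniformly and independently, into parts of sizes $t_jp_i$.

- **Independent labels** (probability $0.10$). Independently put each $u$ in $C_a$ with probability $\mu_u(a)$. The target is $t_a=h_a$.

Consider the first rule. For each label $a$, one of the four differences $B_{j+1}(a)-B_j(a)$ equals $2\pi$ and the others vanish. So $J_0,\dots,J_3$ partition the labels, and the arcs of $u$ partition the circle. The $j$-th arc of $u$ has length $2\pi\mu_u(J_j)$. Together with Lemma 6, this gives the following.

▶ **Observation 7.** *Fix the conditioned solution, the rule, and the points $\omega_a$. Then $\mathbb E|C_j\cap V_i|=t_jp_i$ for every $i\in I$. For small colors the equality holds without the expectation. A cluster with target zero is empty, and every other target is at least $\eta h$.*

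#### 2.2.1 Analysis of the Moving Arcs

Fix two distinct vertices $u,v$, and drop the subscripts from $x,y,\rho$. Let $D=\frac12\|\mu_u-\mu_v\|^2$. Then
$$\sqrt{N_uN_v}\le\tfrac12(N_u+N_v)=1-0.9(y+D).\tag{2}$$

▶ **Lemma 8.** *With $s=\min\{s_u,s_v\}$,*
$$D\le(1-x)^2\qquad\text{and}\qquad -(1-x)s\le x-y\le\tfrac12(1+x)s.$$

**Proof.** The positive and negative parts of $\mu_u-\mu_v$ each have total mass at most $\Pr[X_u\ne X_v]=1-x$. This gives the first bound.

Let $(X,Y)$ and $(X',Y')$ be independent copies of $(X_u,X_v)$, and define
$$Z=\mathbf 1[X=Y]+\mathbf 1[X'=Y']-\mathbf 1[X=Y']-\mathbf 1[X'=Y].$$
Then $\mathbb EZ=2(x-y)$, and $Z=0$ whenever $X=X'$ or $Y=Y'$. It follows that
$$-2\cdot\mathbf 1[X\ne X',X\ne Y,X'\ne Y']\ \le\ Z\ \le\ \mathbf 1[X\ne X']+\mathbf 1[X\ne X',X=Y,X'=Y'].$$

Let $\mathcal A$ be an event of probability $p$ determined by $(X,Y)$, and let $\mathcal A'$ be its copy. If $\nu$ is the law of $X$ given $\mathcal A$, then
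$$\Pr[\mathcal A,\mathcal A',X\ne X']=p^2(1-\|\nu\|^2)\le p\,s_u,$$
because $1-\|\cdot\|^2$ is concave and non-negative on distributions. Apply this to the events $X\ne Y$ and $X=Y$ to obtain the claimed bounds with $s_u$ in place of $s$. The bounds with $s_v$ are symmetric. ◀

The next lemma is the core of the analysis.

▶ **Lemma 9.** *The moving arcs put $u$ and $v$ in the same cluster with probability $\frac14+\frac34y+\Gamma(\rho)$. Here $\Gamma$ is a function determined by $\mu_u$ and $\mu_v$, with the following properties.*
1. *$|\Gamma(\rho)|\le\frac34|x-y|$.*
2. *$\Gamma(0)=0$, and $\Gamma$ is non-decreasing on $[0,1)$.*
3. *If $c_1\ge0$ and $K(z)\ge c_0+c_1z$ on $[-1,1]$, then for every $\rho'\in[0,1)$,*
$$\Gamma(\rho')\ge c_0-\tfrac14+\rho'\Big(c_1-\tfrac34y-\tfrac{\pi^2c_1+2}{3}D\Big).$$
4. *If $\rho=-\sigma<0$, then*
$$\Gamma(\rho)\le-\frac{\sigma}{\pi^2}\Big(1.14\,(1-D/0.195)_+-1.7x\Big).$$

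**Proof.** By symmetry the four clusters contribute equally, so consider $C_0$. Write $J=J_0$, $m=\mu_u(J)$ and $m'=\mu_v(J)$. Each label lies in $J$ independently with probability $1/4$. Therefore
$$\mathbb E[mm']=\tfrac1{16}+\tfrac3{16}y,\qquad \mathbb E(m-m')^2=\tfrac38D,\qquad \mathbb E[m(1-m)]=\tfrac3{16}s_u.\tag{3}$$

Condition on $J$. The midpoint $\frac12(B_0(a)+B_1(a))$ is uniform on $[0,\pi/2)$ if $a\in J$, and uniform on $[-\pi/2,\pi)$ otherwise. Both intervals are centered at $\pi/4$. Hence the difference between the midpoints of the arcs of $u$ and $v$ is
$$\delta=\sum_a(\mu_u(a)-\mu_v(a))\,\xi_a.$$
Given $J$, the $\xi_a$ are independent and uniform on centered intervals. The half-width is $\pi/4$ for $a\in J$ and $3\pi/4$ for $a\notin J$.

Set $\zeta=\delta+\pi(m-m')$ and $\varphi=\delta+\pi(m+m')$. Apply (1), use the symmetry of $\delta$, and sum over the four clusters. This gives the stated probability, with
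$$\Gamma(\rho)=\mathbb E\,K(\rho\cos\zeta)-\mathbb E\,K(\rho\cos\varphi).$$

We claim that for every continuous non-decreasing $Q:[-1,1]\to\mathbb R$,
$$\mathbb E\,Q(\cos\zeta)\ge\mathbb E\,Q(\cos\varphi).\tag{4}$$
Consider the functions that are even, $2\pi$-periodic and non-increasing on $[0,\pi]$. Averaging over a centered interval of half-width $b\le\pi$ preserves this class. Indeed, the derivative of the average of $Q(\cos\cdot)$ at $\gamma\in[0,\pi]$ is
$$\frac{Q(\cos(\gamma+b))-Q(\cos(\gamma-b))}{2b}\le0.$$
Averaging once for each label shows that $\mathbb E[Q(\cos(\gamma+\delta))\mid J]$ is a non-decreasing function of $\cos\gamma$. Since $\cos\pi(m-m')-\cos\pi(m+m')=2\sin\pi m\sin\pi m'\ge0$, inequality (4) follows.

*Property 1.* Apply Gebelein's inequality to each cluster with the $\omega_a$ fixed, and then use Cauchy–Schwarz and (3):
$$|\Gamma(\rho)|\le4|\rho|\,\mathbb E\sqrt{m(1-m)m'(1-m')}\le\tfrac34|\rho|\sqrt{s_us_v}\le\tfrac34|x-y|.$$

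*Property 2.* Clearly $\Gamma(0)=0$. The function $zK'(z)=-\frac2{\pi^2}\vartheta\cot\vartheta$ is increasing in $z$. So for $0\le\rho_1\le\rho_2<1$, the function $Q(c)=K(\rho_2c)-K(\rho_1c)$ is non-decreasing. Now apply (4).

*Property 3.* The angle $\zeta$ equals $\sum_a(\mu_u(a)-\mu_v(a))B_1(a)$, and each $B_1(a)$ has variance $\pi^2/3$. Thus $\mathbb E\zeta^2=2\pi^2D/3$, and
$$\mathbb E\,K(\rho'\cos\zeta)\ge c_0+c_1\rho'(1-\pi^2D/3).$$
Next, $\mathbb E\varphi=\pi/2$ and $\mathbb E\varphi^2=\mathbb E\zeta^2+4\pi^2\mathbb E[mm']$. The inequality $K(\cos\varphi)\le(1-\varphi/\pi)^2$ holds for all real $\varphi$. By convexity of $K$,
$$\mathbb E\,K(\rho'\cos\varphi)\le\frac{1-\rho'}4+\rho'\,\mathbb E(1-\varphi/\pi)^2=\frac14+\rho'\Big(\frac34y+\frac23D\Big).$$
Subtracting the two bounds proves the property.

*Property 4.* Since $K'\ge2/\pi^2$, the function $Q(c)=-K(-\sigma c)-2\sigma c/\pi^2$ is non-decreasing. By (4), $\Gamma(-\sigma)\le-\sigma\Lambda/\pi^2$, where
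$$\Lambda=2\,\mathbb E[\cos\zeta-\cos\varphi]=4\,\mathbb E[\sin\pi m\,\sin\pi m'\,\cos\delta].$$
Inequality (4) also gives $\Lambda\ge0$. For a better bound, first note that
$$\mathbb E[\cos\delta\mid J]\ge1-\tfrac12\mathbb E[\delta^2\mid J]\ge1-\tfrac{3\pi^2}{16}D\ge1-1.851D.$$

Second, let $\bar m=(m+m')/2$. Then
$$\sin\pi m\sin\pi m'=\sin^2\pi\bar m-\sin^2\tfrac{\pi(m-m')}2\ \ge\ \tfrac94\min\{\bar m,1-\bar m\}-0.135-\tfrac{\pi^2}4(m-m')^2.$$
Here we used $\sin^2\pi z-\frac94z\ge-0.135$ on $[0,\frac12]$. The left side of this inequality equals $0$ and $-0.125$ at the endpoints. Its only interior local minimum is $-0.1348\ldots$, attained where $\sin2\pi z=9/(4\pi)$.

For fixed $J$, the probability that exactly one of $X_u,X_v$ lies in $J$ is at most $2\min\{\bar m,1-\bar m\}$. Averaged over $J$, this probability is $\frac38(1-x)$. Together with (3),
$$4\,\mathbb E[\sin\pi m\sin\pi m']\ \ge\ L:=1.1475-1.6875x-3.702D.$$
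If $L\ge0$, then $1-1.851D>0$ and
$$\Lambda\ge(1-1.851D)L\ge1.14-1.7x-5.84D.$$
If $L<0$, the right side is negative and the same bound holds. Combining it with $\Lambda\ge0$ and $1.14/0.195>5.84$ completes the proof. ◀

#### 2.2.2 Combining the Three Rules

Suppose for the moment that the fixed arcs are equal and are used for all vertices. Then Algorithm 1 puts $u$ and $v$ together with probability
$$F=0.11+0.43y+0.44\,\Gamma(\rho)+0.46\,S(\rho).\tag{5}$$
The next lemma follows from Lemmas 8 and 9 by elementary estimates, given in Appendix C.

▶ **Lemma 10.** *$F\ge0.6903\,x$ and $1-F\ge0.6903\,(1-x)$.*

We now account for unequal arcs and for small colors.

▶ **Lemma 11.** *Let $\alpha_h=0.6903-\frac1{2h}$. Algorithm 1 puts $u$ and $v$ together with probability at least $\alpha_hx$, and separates them with probability at least $\alpha_h(1-x)$.*

**Proof.** Only the fixed arcs need attention. Let $m_j=t_j/h$, and note that $m_j\le1/2$. Suppose first that neither vertex has a small color. Condition on the circular distance $2\pi\tau$ between $\theta_u$ and $\theta_v$, where $\tau\le1/2$. By rotation invariance, the vertices are together with probability
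$$\sum_j(m_j-\tau)_+\ge(1-3\tau)_+.$$
They are separated with probability
$$\sum_j\min\{m_j,\tau\}\ge\min\{1,3\tau\}\sum_j\min\{m_j,\tfrac13\}\ge\Big(1-\frac2{3h}\Big)\min\{1,3\tau\}.$$
Equal arcs give exactly $(1-3\tau)_+$ and $\min\{1,3\tau\}$. So overall the two probabilities are at least $F$ and $(1-\frac2{3h})(1-F)$, and Lemma 10 applies.

Now suppose that $u$ has a small color $i$. Then $x=y$ and $\rho=0$. If $v\notin V_i$, the vertices are together with probability $\sum_jm_j^2$. This is what the arcs would give at $\rho=0$, so the previous bounds hold.

If $v\in V_i$, the probability is $\sum_jm_j\frac{m_j|V_i|-1}{|V_i|-1}$. It lies between $\sum_jm_j^2-1/h$ and $\sum_jm_j^2$. The bound on separation is unaffected, and the other bound loses at most $0.46/h$. Since $x\in\{0,1\}$ in this case, the lemma follows. ◀

### 2.3 Restoring Exact Fairness

**Algorithm 2** `Fair-Max-Agreement` with a set $I$ of protected colors.

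1. Enumerate all $r\le q$ and all integers $h_1,\dots,h_r\ge\eta h$ with sum $h$. For each choice:
   - (a) Solve the relaxation and condition it as in Section 2.1. Skip the choice if the relaxation is infeasible.
   - (b) Run Algorithm 1.
   - (c) For each $i\in I$ and each $j$, remove a uniformly random set of $(|C_j\cap V_i|-t_jp_i)_+$ vertices from $C_j\cap V_i$. Use the removed vertices of color $i$ to fill the clusters that have fewer than $t_jp_i$ such vertices.
2. Return the best clustering found.

Step (c) is possible because $\sum_jt_jp_i=|V_i|$. Clusters with target zero stay empty, so the result is always $I$-fair.

▶ **Lemma 12.** *Each vertex is moved in step (c) with probability at most $4/q$.*

**Proof.** Only vertices of large colors can move. Fix a large color $i$, and let $n_j=|C_j\cap V_i|$ before step (c). Condition on the data fixed in Observation 7. By Gebelein's inequality, or by independence in the third rule,
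$$\mathbb E\Big(\frac{n_j-t_jp_i}{|V_i|}\Big)^2\le\frac1{|V_i|}+\frac{10}{|V_i|^2}\sum_{u,v\in V_i}|x_{uv}-y_{uv}|.$$
By Lemma 6, the right side has expectation at most $11q^{-10}$. There are at most $q$ clusters, so
$$\mathbb E\sum_j\frac{|n_j-t_jp_i|}{|V_i|}\le4q^{-4}.$$
A cluster with a surplus has $n_j>t_jp_i\ge\eta|V_i|$. Thus, given the output of Algorithm 1, any fixed vertex of $V_i$ moves with probability at most $\sum_j|n_j-t_jp_i|/(\eta|V_i|)$. The expectation of this bound is at most $4q^{-4}/\eta=4/q$. ◀

The bound holds for every individual vertex, so the weights may be arbitrary.

▶ **Theorem 13.** *Algorithm 2 runs in time $n^{O(|I|+1)}$ and outputs an $I$-fair clustering of expected value at least $(0.6902-\frac1{2h})\,OPT$.*

**Proof.** There are $n^{O(1)}$ choices in step 1, which gives the running time. Consider the choice provided by Lemma 5. By Lemmas 6 and 11, the expected value after step (b) is at least $\alpha_h(OPT-5w(E)/q)$. An edge changes its status in step (c) only if one of its endpoints moves. By Lemma 12, the expected loss in that step is at most $8w(E)/q$. Finally, $13w(E)/q\le39\,OPT/q<10^{-4}\,OPT$ whenever $OPT>0$. ◀

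**Proof of Theorem 1.** Apply Theorem 13 with $I=[k]$. ◀

**Proof of Theorem 2.** If $h\ge2500$, Theorem 13 with $I=[k]$ gives a ratio of at least $0.69$. Otherwise $n<2500\sum_ip_i$ is bounded by a constant, and we use exhaustive search. ◀

**Proof of Theorem 3.** Apply Theorem 13 with $I=\{i:|V_i|>\varepsilon n\}$, so that $|I|<1/\varepsilon$. The colors in $I$ are represented exactly. For $i\notin I$, both $|C_j\cap V_i|$ and $t_jp_i$ lie in $[0,\varepsilon n]$. ◀

## A Proof of Lemma 5

**Proof.** We begin with the usual random merging argument (compare [17, Lemma 8]). Assign each cluster of an optimal solution independently to one of $q$ groups, merge each group, and discard the empty groups. Fairness is preserved, and the expected loss is at most $w(E^-)/q$. If $\eta h\le1$, we are done.

Otherwise, split the largest cluster into fairlets. There are at least $h/q$ of them. Move $\lceil\eta h\rceil\le2\eta h$ uniformly chosen fairlets to each of the other clusters. At most $2h/q^2$ fairlets move in total, so the largest cluster keeps at least $\eta h$. Each vertex moves with probability at most $2/q$, so the additional expected loss is at most $4w(E)/q$. ◀

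## B Proof of Lemma 6

**Proof.** The claim about the objective follows from the consistency of the local distributions. Property 1 is a constraint of the relaxation. Property 3 holds because the vertices of small colors are seeds.

For property 2, take the Schur complement at $\emptyset$ in the conditioned moment matrix. This shows that the covariance matrix of the indicators $\mathbf 1[X_u=a]$ is positive semidefinite. The matrix $(x_{uv}-y_{uv})$ is the sum of its $r$ principal submatrices corresponding to the labels.

For property 4, fix the set $U'$ of seeds of the other colors. Let $u,v_1,\dots,v_T$ be independent uniform vertices of $V_i$. Define
$$e_j=\mathbb E\,\mathrm{Ent}(X_u\mid X_{U'},X_{v_1},\dots,X_{v_j}),$$
where $\mathrm{Ent}$ denotes Shannon entropy. Each term involves at most $\ell+1$ vertices, so it is well defined. The difference $e_j-e_{j+1}$ is the expected mutual information between $X_u$ and $X_{v_{j+1}}$, given $X_{U'},X_{v_1},\dots,X_{v_j}$. These differences sum to at most $\ln q$.

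Since $T_i$ is uniform, the expected mutual information of a random pair from $V_i$ after conditioning is at most $(\ln q)/T$. The quantity $|x_{uv}-y_{uv}|$ is at most the total variation distance between the law of $(X_u,X_v)$ and the product of its marginals. Pinsker's and Jensen's inequalities therefore bound its expected average by $\sqrt{(\ln q)/T}\le q^{-10}$. ◀

## C Proof of Lemma 10

We use the following values of the functions from Section 1.3, rounded to five decimals.

| $z$ | $K(z)$ | $K'(z)$ |
|---|---|---|
| $0.25$ | $0.33690$ | $0.38163$ |
| $0.4$ | $0.39815$ | $0.43829$ |
| $0.55$ | $0.46974$ | $0.52244$ |

| $z$ | $S(z)$ | $S'(z)$ |
|---|---|---|
| $0$ | $1/3$ | $0.35810$ |
| $0.265$ | $0.43321$ | not needed |
| $0.6$ | $0.58411$ | $0.52152$ |
| $0.75$ | $0.67099$ | $0.65305$ |

Taking tangents and rounding down gives
$$K(z)\ge\max\{0.2225+0.438z,\ \ 0.1823+0.5224z\}\quad\text{on }[-1,1],\tag{6}$$
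$$S(z)\ge\max\{\tfrac13+0.358z,\ \ 0.271+0.5215z,\ \ 0.181+0.653z\}\quad\text{on }[0,1].\tag{7}$$

### C.1 The Lower Bound on $F$

It suffices to prove $F\ge0.69x+0.0003$.

**Negative correlation.** Let $\rho=-\sigma<0$, so that $y>x$. Lemma 8 gives $\sigma\le1-x$. By convexity, $K(\sigma/2)\le\frac14+\frac7{36}\sigma$ and $K(-\sigma)\ge\frac14-\sigma/\pi$. Hence $S(-\sigma)\ge\frac13-0.385\sigma$. Property 1 of Lemma 9 gives $0.43y+0.44\Gamma(\rho)\ge0.43x$. Therefore
$$F\ge0.2633+0.43x-0.178(1-x)\ge0.69x+0.003.$$

**Non-negative correlation.** Both $\Gamma$ and $S$ are non-decreasing on $[0,1)$. By (2), we may therefore replace $\rho$ in (5) by the possibly smaller number $(x-y)/(1-0.9(y+D))$. Calling this number $\rho$, we have
$$x=y+\rho\,(1-0.9y-0.9D),\tag{8}$$
and so
$$F-0.69x=0.11-0.26y-0.69\rho+0.621\rho(y+D)+0.44\,\Gamma(\rho)+0.46\,S(\rho).$$

*Case 1: $0\le\rho\le0.5$.* Use $\Gamma(\rho)\ge0$ and the first line in (7):
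$$F-0.69x\ge0.2633-0.5254\rho-0.26y+0.621\rho y.$$
The right side is affine in each of $\rho$ and $y$. Its minimum over $[0,0.5]\times[0,1]$ is thus attained at a corner, and it equals $0.0006$.

*Case 2: $0.5\le\rho\le0.7$.* Use $\Gamma(\rho)\ge0$, and then property 3 of Lemma 9 with the first line in (6):
$$0.44\,\Gamma(\rho)\ge0.294\,\Gamma(\rho)\ge-0.0081+0.1287\rho-0.2205\rho y-0.621\rho D.$$
The terms in $D$ cancel. With the second line in (7),
$$F-0.69x\ge0.2265-0.3215\rho-0.26y+0.4005\rho y.$$
The minimum over the corners of $[0.5,0.7]\times[0,1]$ is $0.00145$.

*Case 3: $\rho\ge0.7$.* Property 3 of Lemma 9 with the second line in (6), together with the third line in (7), gives
$$F\ge0.163+0.43y+\rho\,(0.53-0.33y-1.05D).$$
By (8), the right side equals
$$0.163+0.53x+(0.147\rho-0.1)y-0.573\rho D.$$
The coefficient of $y$ is positive. Write $\bar x=1-x$. Lemma 8 gives $D\le\bar x^2$, so
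$$F-0.69x\ge0.003+\bar x\,(0.16-0.573\,\rho\bar x).$$
Equation (8) also gives $1-\bar x\ge\rho(1-0.9\bar x^2)$. Since $\rho\ge0.7$, this forces $\bar x\le0.402$. Then
$$\rho\bar x\le\frac{\bar x(1-\bar x)}{1-0.9\bar x^2}\le0.282,$$
because the fraction is increasing on $[0,\frac12]$. We conclude that $F-0.69x\ge0.002$.

### C.2 The Upper Bound on $F$

Here $\rho$ has its original meaning. We must prove $F\le0.3097+0.6903x$.

**Non-negative correlation.** Property 1 of Lemma 9 gives
$$F\le0.11+0.43x+0.46\,S(\rho).$$
By Lemma 8, both $N_u$ and $N_v$ are at least $0.1+1.8(x-y)/(1+x)$. Since $0\le x-y\le x$,
$$\rho\le\frac{x-y}{0.1+1.8(x-y)/(1+x)}\le\frac{10x(1+x)}{1+19x}\le\min\{0.265+1.25x,\ \ 0.45+0.55x\}.$$
After clearing the denominator, the last two inequalities read $13.75x^2-3.715x+0.265\ge0$ and $0.45(1-x)^2\ge0$. The first quadratic has negative discriminant.

We claim that $S(\rho)\le0.434+0.566x$.

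- For $\rho\le0.265$, this holds because $S(0.265)<0.434$.
- For $\rho\in[0.265,0.6]$, substitute $x\ge(\rho-0.265)/1.25$.
- For $\rho\in[0.6,1]$, substitute $x\ge(\rho-0.45)/0.55$.

In the last two ranges, convexity of $S$ reduces the claim to the endpoints. There it follows from $S(0.265)<0.434$, from $S(0.6)<0.585<0.434+0.566\cdot0.268$, and from $S(1)=1$. Hence
$$F\le0.30964+0.69036x\le0.3097+0.6903x.$$

**Negative correlation.** Let $\rho=-\sigma<0$ and $z=y-x$. Since $y\ge z$, inequality (2) gives $z\le\sigma(1-0.9z-0.9D)$. Equivalently,
$$z\le\frac{\sigma(1-0.9D)}{1+0.9\sigma}.$$
Substituting this and property 4 of Lemma 9 into (5),
$$F\le0.51x+0.11+0.46\,S(-\sigma)+\frac{0.43\,\sigma(1-0.9D)}{1+0.9\sigma}-0.0508\,\sigma\,(1-D/0.195)_+.$$
The right side is affine in $D$ on $[0,0.195]$, and decreasing for larger $D$. So it suffices to consider $D=0$ and $D=0.195$. In these cases the last two terms sum to at most
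$$\frac{P\sigma}{1+0.9\sigma}-c\sigma,\qquad\text{with }(P,c)=(0.43,\,0.0508)\ \text{ or }\ (0.3546,\,0),\text{ respectively}.$$

To bound $S(-\sigma)=\frac13+\frac34(K(-\sigma)-K(\sigma/2))$, replace $K(\sigma/2)$ by the tangent to $K$ at $1/4$. The result is a convex upper bound in $\sigma$. Its values at $\sigma=0,\frac12,1$ are at most $0.34$, $0.164$ and $0.0095$. Thus $S(-\sigma)\le a-b\sigma$, where $(a,b)=(0.34,\,0.352)$ for $\sigma\le\frac12$ and $(a,b)=(0.3185,\,0.309)$ for $\sigma\ge\frac12$.

For $P,R>0$ and $\sigma\ge0$, the AM–GM inequality gives
$$\frac{P\sigma}{1+0.9\sigma}-R\sigma\le\frac{(\sqrt P-\sqrt R)^2}{0.9}.$$
Consequently,
$$F-0.51x\le0.11+0.46a+\frac{\big(\sqrt P-\sqrt{0.46b+c}\big)^2}{0.9}.$$
The four values of the right side, rounded up, are as follows.

| | $(P,c)=(0.43,\,0.0508)$ | $(P,c)=(0.3546,\,0)$ |
|---|---|---|
| $(a,b)=(0.34,\,0.352)$ | $0.3085$ | $0.3079$ |
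| $(a,b)=(0.3185,\,0.309)$ | $0.3086$ | $0.3096$ |

Hence $F\le0.3096+0.51x\le0.3097+0.6903x$, which completes the proof of Lemma 10. ◀
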